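# ADDITIVE REGRESSION FOR MARKOV RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

*AMS 2020 subject classifications:* primary 62M40; secondary 62G08, 60G60, 62E10.
*Keywords and phrases:* random field, additive regression, Markov property, auto-model, parametric rate.

## ABSTRACT

Let $\{X_{\mathbf n}\}$ be a stationary real-valued random field on $\mathbb Z^N$, $N\ge 2$, and let $r$ be the regression function of $\varphi(X_{\mathbf n})$ on the values at the neighboring sites. Since kernel estimators of $r$ converge slowly, $r$ is often approximated by an additive function. We ask when it is exactly additive. We treat Markov fields whose interaction is continuous, is symmetric under $\mathbf n\mapsto-\mathbf n$ and satisfies an integrability condition. The admissible neighborhoods include the $2N$ and the $3^N-1$ nearest neighbors. If $r$ is additive with continuous strictly monotone components, then these are multiples of a single function, and $r$ determines the whole conditional law of $X_{\mathbf n}$ up to one constant. Within this class, with $\varphi(y)=y$ and $a\neq0$, the function $a\sum\arctan x_{\mathbf t}$ occurs and $a\sum\tanh x_{\mathbf t}$ does not. Under additional Lipschitz and second moment conditions, such an $r$ can be estimated uniformly on compact sets at the parametric rate, without any mixing assumption. If either the symmetry or the Markov property is dropped, $a\sum\tanh x_{\mathbf t}$ does occur for small $a$.

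## 1 Introduction

A basic task in spatial statistics is to predict the value of a random field at one site from its values at the sites around it. Let $\{X_{\mathbf n}\}$ be a strictly stationary real-valued field on $\mathbb Z^N$. Let $T=-T$ be a set of $\ell$ nonzero points of $\mathbb Z^N$, and call two sites *neighbors* if their difference belongs to $T$. Put $X_{(\mathbf n)}=(X_{\mathbf n+\mathbf t})_{\mathbf t\in T}$. For a continuous function $\varphi$, consider
$$r(x)=E\{\varphi(X_{\mathbf n})\mid X_{(\mathbf n)}=x\},\qquad x\in\mathbb R^T .$$

Carbon, Francq and Tran (2007) studied the Nadaraya–Watson estimator of $r$ from $\hat{\mathbf n}$ sites, under mixing and Lipschitz conditions. Their uniform rate on compact sets is at best about $(\log\hat{\mathbf n}/\hat{\mathbf n})^{1/(2+\ell)}$. For the eight nearest neighbors in the plane the exponent is $1/10$.

The usual remedy is an additive model (Stone (1985)). In a time series, an additive autoregression can be generated by a recursion. No recursion is available when the regressors surround the site. Accordingly, Gao, Lu and Tjøstheim (2006) and Lu, Lundervold, Tjøstheim and Yao (2007) estimate a best additive or partially linear approximation to $r$, at one-dimensional nonparametric rates. Our goal is to find out when the additive approximation is exact.

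Integration by parts gives some examples. Suppose that the conditional density of $W_{\mathbf 0}$ given the other sites is proportional to $\exp\{[w\sum a_{\mathbf t}W_{\mathbf t}-U(w)]/c\}$ and vanishes at the ends of its range. Then the conditional mean of $U'(W_{\mathbf 0})$ is $\sum a_{\mathbf t}W_{\mathbf t}$. With $U(w)=w^4/4$, the field $X=W^3$ has the regression function $\sum a_{\mathbf t}x_{\mathbf t}^{1/3}$. We show that, for symmetric Markov fields and monotone components, and under the assumptions of Section 2, there are no examples of any other kind.

The closest results known to us start from a given form of distribution. Besag (1974) assumed pair interactions and conditional laws in a one-parameter exponential family, and derived the auto-models. Diaconis and Ylvisaker (1979) assumed an exponential family likelihood, and recovered the prior from a linear posterior mean. Kagan, Linnik and Rao (1965) assumed a location family, and deduced normality from one regression condition. Here cliques of any size may interact, and the exponential family is a conclusion drawn from a single conditional mean. Fields with linear regressions go back to Hammersley (1967). Bryc (2001) constructed bounded Markov chains with linear two-sided regressions, and these show that our theorem has no counterpart for $N=1$, $T=\{-1,1\}$.

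Throughout, $C$ is a constant which may change from line to line. Section 2 contains the assumptions and results, and Section 3 the lemmas on which the classification rests. The classification is proved in Section 4. Section 5 deals with estimation, and Section 6 with the counterexamples.

## 2 Assumptions and main results

The first assumption concerns the neighborhood. It forces $N\ge2$.

**Assumption 1.** The convex hull of $T$ has two vertices $\mathbf k,\mathbf l$ such that neither $\mathbf k+\mathbf l$ nor $\mathbf k-\mathbf l$ belongs to $T\cup\{\mathbf 0\}$.

For the $2N$ nearest neighbors, take two coordinate vectors. For the $3^N-1$ nearest neighbors, take $(1,1,\dots,1)$ and $(-1,1,\dots,1)$. The hexagonal neighborhood is not covered.

Next we state the Markov property in its Gibbs form. A *clique* is a set $B$ of at least two sites, any two of which are neighbors. Points $z\in\mathbb R^{\mathbb Z^N}$ are called configurations.

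**Assumption 2.** There are a measure $\lambda$ with support $\mathbb R$ and a translation invariant family of continuous functions $H_B(z)$, indexed by the cliques and depending only on $z_B$, with the following property. For each finite $\Lambda$, the conditional law of $X_\Lambda$, given that $X=z$ outside $\Lambda$, is proportional to
$$\exp\Big\{\sum_{B\cap\Lambda\ne\emptyset}H_B(z)\Big\}\prod_{\mathbf i\in\Lambda}\lambda(dz_{\mathbf i}).\tag{2.1}$$

**Assumption 3.** $H_{-B}(\check z)=H_B(z)$, where $\check z_{\mathbf i}=z_{-\mathbf i}$.

For a pair interaction this only says that each pair potential is a symmetric function of its two arguments. We understand $r$ as the mean of $\varphi$ under (2.1) with $\Lambda=\{\mathbf 0\}$.

**Assumption 4.** $r(x)=b+\sum_{\mathbf t\in T}g_{\mathbf t}(x_{\mathbf t})$, where the $g_{\mathbf t}$ are continuous, $g_{\mathbf t}(0)=0$, and $g_{\mathbf k}$ and $g_{\mathbf l}$ are strictly monotone.

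The last assumption is a stability condition of the kind that is usual for unbounded spins.

**Assumption 5.** There are continuous functions $v_B\ge0$ on $\mathbb R$, unchanged by translation of $B$, such that $H_B(z)\le\sum_{\mathbf i\in B}v_B(z_{\mathbf i})$. With $V=\sum_{B\ni\mathbf 0}v_B$ and some $\delta>0$,
$$\int(1+|\varphi|)\exp\Big\{V+\delta\sum_{\mathbf t\in T}|g_{\mathbf t}|\Big\}\,d\lambda<\infty .$$

If the $H_B$ and the $g_{\mathbf t}$ are bounded, this reduces to $\int(1+|\varphi|)\,d\lambda<\infty$.

**Theorem 2.1.** *(i) Suppose that Assumptions 1–5 hold. Then there are a continuous strictly increasing function $g$ with $g(0)=0$, numbers $a_{\mathbf t}=a_{-\mathbf t}$ and a constant $c\ne0$ such that*
$$r(x)=b+\sum_{\mathbf t\in T}a_{\mathbf t}\,g(x_{\mathbf t}).\tag{2.2}$$
*Put $\Phi(y)=\int_0^y\varphi\,dg$. For every $x$,*
$$P(X_{\mathbf 0}\in dy\mid X_{(\mathbf 0)}=x)\ \propto\ \exp\Big\{\frac{g(y)r(x)-\Phi(y)}{c}\Big\}\,dg(y),\tag{2.3}$$
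*and*
$$\{\Phi(y)-g(y)r(x)\}/c\to+\infty\quad\text{as }|y|\to\infty.\tag{2.4}$$

*(ii) Conversely, let $r$ be defined by (2.2). If a field satisfies (2.3) and (2.4), and $\varphi$ is integrable under (2.3), then $r$ is its regression function.*

Thus $g(X)$ is an auto-model with bilinear interaction, and only the temperature $c$ is left free by $r$. The theorem also decides which bounded functions can occur.

**Corollary 2.1.** *Suppose that Assumption 1 holds.*

*(i) If $\varphi$ is bounded, no field satisfies Assumptions 2–5.*

*(ii) Let $\varphi(y)=y$. Let $g$ be bounded, continuous and strictly increasing with $g(0)=0$, and let $a_{\mathbf t}=a_{-\mathbf t}$ and $a_{\mathbf k}a_{\mathbf l}\neq0$. Then (2.2) is the regression function of a stationary field satisfying Assumptions 2–5 if and only if*
$$\int_0^\infty y\,dg(y)=\int_{-\infty}^0|y|\,dg(y)=\infty.\tag{2.5}$$

Condition (2.5) holds for $g=\arctan$, where (2.3) is a Pearson type IV law. It fails for $g=\tanh$.

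We turn to estimation. In (2.3), the function $g$ enters the distribution of the response as well as its mean, and we shall recover it from distribution functions. Let $I_{\mathbf n}=\{\mathbf i:1\le i_j\le n_j,\ 1\le j\le N\}$ and $\hat{\mathbf n}=n_1\cdots n_N$. The field is observed on $I_{\mathbf n}$ and at the neighbors of its sites. Fix $M>0$ and put $D=[-M,M]^T$. Let $L=m_0\mathbb Z^N$, where the integer $m_0$ exceeds all coordinates of all points of $T$, so that $L$ is a coding set in the sense of Besag (1974). Put
$$A=\{\mathbf i\in L\cap I_{\mathbf n}:X_{(\mathbf i)}\in D\},\qquad m=\operatorname{Card}A,\qquad J=\lceil\sqrt m\,\rceil .$$

Cut $[-M,M]$ into $J$ equal intervals. Regress $\varphi(X_{\mathbf i})$, $\mathbf i\in A$, by least squares on the sums $\sum_{\mathbf t}h_{\mathbf t}(X_{\mathbf i+\mathbf t})$ in which each $h_{\mathbf t}$ is constant on these intervals. Call the residuals $\hat\varepsilon_{\mathbf i}$. For $|y|\le M$, define
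$$\hat F(y)=\frac1m\sum_{\mathbf i\in A}1\{X_{\mathbf i}\le y\},\qquad \hat\sigma(y)=\frac1m\sum_{\mathbf i\in A}\hat\varepsilon_{\mathbf i}\,1\{X_{\mathbf i}>y\},\qquad \hat g(y)=\int_0^y\frac{d\hat F}{\hat\sigma}.$$
Finally let $\hat r(x)=\hat b+\sum_{\mathbf t}\hat a_{\mathbf t}\hat g(x_{\mathbf t})$, where $\hat b$ and the $\hat a_{\mathbf t}$ are the least squares coefficients over $A$. Put $\hat r=0$ if any step is undefined.

**Theorem 2.2.** *Suppose that Assumptions 1–5 hold, that $\int\varphi^2e^V d\lambda<\infty$, and that $g_{\mathbf k}$ is Lipschitz on $[-M,M]$. Then, as $\min_j n_j\to\infty$,*
$$\sup_{x\in D}|\hat r(x)-r(x)|=O(\hat{\mathbf n}^{-1/2})\quad\text{in probability.}$$

No mixing or ergodicity is required, so the theorem also applies when several phases coexist. Parametric rates for an unknown transformation have a precedent in Horowitz (1996), for a different model and independent data.

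The last theorem shows that the classification needs both the symmetry and the Markov property.

**Theorem 2.3.** *Let $\varphi(y)=y$. Let $g$ be bounded, strictly increasing and real analytic, with $g(0)=0$. Suppose that the functions $g(y)^j$ and $y\,g(y)^j$, $0\le j\le\ell$, are linearly independent. For all sufficiently small $a_{\mathbf t}=a_{-\mathbf t}$, the identity*
$$E\{X_{\mathbf 0}\mid X_{\mathbf i},\ \mathbf i\ne\mathbf 0\}=\sum_{\mathbf t\in T}a_{\mathbf t}\,g(X_{\mathbf t})\tag{2.6}$$
*holds for*

*(i) a stationary field satisfying Assumptions 2 and 5, with bounded pair interactions;*

*(ii) a stationary field whose law is invariant under $\mathbf i\mapsto-\mathbf i$.*

*Both fields have all moments. For some $\theta>0$, their strong mixing coefficients between finite sets $S$ and $S'$ are at most*
$$C\min\{\operatorname{Card}S,\operatorname{Card}S'\}\,e^{-\theta\operatorname{dist}(S,S')}.\tag{2.7}$$

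The theorem applies to $g=\tanh$, since the inverse of $\tanh$ is not a rational function. The bound (2.7) is the Neaderhouser condition with exponential rate, as used by Carbon, Francq and Tran (2007). Thus, under Assumption 1 and for small $a\neq0$, the symmetric function $a\sum\tanh x_{\mathbf t}$ is the regression function of a stable Markov field, but of none whose interaction shares its symmetry.

## 3 Preliminary lemmas

In this section Assumptions 1–5 are in force. Write $\gamma_\Lambda f(z)$ for the mean of $f$ under (2.1), and $\gamma_{\mathbf i}$ when $\Lambda=\{\mathbf i\}$. Call a function of $z$ *tame* if it is a polynomial in finitely many of the variables $\varphi(z_{\mathbf i})$ and $g_{\mathbf t}(z_{\mathbf i})$, of degree at most one in each $\varphi(z_{\mathbf i})$.

The exponential in (2.1) is at most $C\prod_{\mathbf i\in\Lambda}e^{V(z_{\mathbf i})}$, locally uniformly in the other coordinates. Hence, for tame $f$, the function $\gamma_\Lambda f$ is finite and continuous, and $\gamma_\Lambda\gamma_\Delta f=\gamma_\Lambda f$ for $\Delta\subset\Lambda$. Put $\varepsilon_{\mathbf i}(z)=\varphi(z_{\mathbf i})-r(z_{(\mathbf i)})$. The law of $X_{(\mathbf i)}$ has full support, so by continuity
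$$\gamma_{\mathbf i}\varepsilon_{\mathbf i}=0\quad\text{at every configuration.}\tag{3.1}$$
By Assumption 3, $r$ is unchanged when every $x_{\mathbf t}$ is exchanged with $x_{-\mathbf t}$. Therefore $g_{\mathbf t}=g_{-\mathbf t}$.

Let $\mathbf p\in\{\mathbf k,\mathbf l\}$. As a vertex, $\mathbf p$ is not the midpoint of two distinct points of the convex hull of $T$. Consequently,
$$\mathbf 0\text{ and }2\mathbf p\text{ are not neighbors, and }\mathbf p\text{ is their only common neighbor.}\tag{3.2}$$

The first lemma says that the interaction along $\mathbf p$ is a complete kernel. Its proof borrows the idea of reflection positivity (Fröhlich, Israel, Lieb and Simon (1978)).

**Lemma 3.1.** *Fix a configuration $z$ and $\mathbf p\in\{\mathbf k,\mathbf l\}$. Let $\psi(y,u)$ be the value of $\exp\sum_{B\ni\mathbf 0,\mathbf p}H_B$ when $z_{\mathbf 0}$ and $z_{\mathbf p}$ are replaced by $y$ and $u$. Put $v=\sum_{B\ni\mathbf 0,\mathbf p}v_B$. Let $\nu$ be a signed measure with $\int e^{v+\delta|g_{\mathbf p}|/2}\,d|\nu|<\infty$. If $\int\psi(y,u)\,\nu(dy)=0$ for all $u$, then $\nu=0$.*

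**Proof.** We have $\psi(y,u)\le Ce^{v(y)+v(u)}$. So the functions
$$F_j(u)=\int g_{\mathbf p}(y)^j\,\psi(y,u)\,\nu(dy),\qquad j\ge0,$$
are continuous, and each is bounded by a multiple of $e^{v(u)}$.

The kernel $\psi$ depends on $z$ only through the common neighbors of $\mathbf 0$ and $\mathbf p$. By (3.2), this set is disjoint from its image under $\mathbf i\mapsto2\mathbf p-\mathbf i$. We may therefore assume that $z$ is invariant under this reflection.

Now put the values $y,u,y'$ at the sites $\mathbf 0,\mathbf p,2\mathbf p$, and consider the cliques containing $\mathbf p$. None contains both $\mathbf 0$ and $2\mathbf p$. Those containing $\mathbf 0$ contribute the factor $\psi(y,u)$ to (2.1). By Assumption 3, those containing $2\mathbf p$ contribute $\psi(y',u)$. The others contribute a factor $\omega(u)$, free of $y$ and $y'$, with $0<\omega\le Ce^{V-2v}$. Thus (3.1) at the site $\mathbf p$ reads
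$$\int\{\varphi(u)-b'-g_{\mathbf p}(y)-g_{\mathbf p}(y')\}\,\psi(y,u)\,\psi(y',u)\,\omega(u)\,\lambda(du)=0$$
for all $y,y'$, where $b'$ is a constant.

Integrate this against $g_{\mathbf p}(y)^j\nu(dy)\,g_{\mathbf p}(y')^{j+1}\nu(dy')$. The bounds above and Assumption 5 justify Fubini's theorem, and we get
$$\int\{(\varphi-b')F_jF_{j+1}-F_{j+1}^2-F_jF_{j+2}\}\,\omega\,d\lambda=0 .$$
Hence $F_j\equiv0$ implies $F_{j+1}\equiv0$. Since $F_0\equiv0$, all the $F_j$ vanish.

The image of $\psi(\cdot,0)\nu$ under $g_{\mathbf p}$ thus has an exponential moment, and all its moments are zero. So it is zero. As $g_{\mathbf p}$ is strictly monotone and $\psi>0$, we obtain $\nu=0$. □

Completeness lets us remove one site from a conditional expectation.

**Lemma 3.2.** *Let $\Lambda\ni\mathbf 0$ be finite, and let $\mathbf p\in\{\mathbf k,\mathbf l\}$ be a site outside $\Lambda$ whose only neighbor in $\Lambda$ is $\mathbf 0$. If $f$ is tame and does not depend on $z_{\mathbf p}$, then $\gamma_\Lambda f\equiv0$ implies $\gamma_{\Lambda\setminus\{\mathbf 0\}}f\equiv0$.*

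**Proof.** Fix $z$ outside $\Lambda$. With $z_{\mathbf 0}=y$, put
$$h(y)=\int f\,\exp\Big\{\sum_{B\cap\Lambda\neq\emptyset,\ \mathbf p\notin B}H_B\Big\}\prod_{\mathbf i\in\Lambda\setminus\{\mathbf 0\}}\lambda(dz_{\mathbf i}).$$
A clique which contains $\mathbf p$ and meets $\Lambda$ does so only at $\mathbf 0$. So the hypothesis says that $\int\psi(y,u)h(y)\lambda(dy)=0$ for all $u$. The function $h$ is continuous, and for some $j$,
$$|h|\le C(1+|\varphi|)\Big(1+\sum_{\mathbf t}|g_{\mathbf t}|\Big)^je^{V-v}.$$
Lemma 3.1 applies to $\nu=h\lambda$ and gives $h\equiv0$. But $h(y)$ is a positive multiple of $\gamma_{\Lambda\setminus\{\mathbf 0\}}f$ at $z_{\mathbf 0}=y$. □

Put $W_{\mathbf i}=g_{\mathbf k}(z_{\mathbf i})$. If $\mathbf j=\mathbf i\pm\mathbf k$, then by additivity
$$\varepsilon_{\mathbf j}+W_{\mathbf i}\ \text{ does not depend on }z_{\mathbf i}.\tag{3.3}$$
In the next two lemmas a mixed moment is computed by conditioning in two orders, a device familiar from Bryc (2001). The second direction $\mathbf l$ is needed only in the first of them.

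**Lemma 3.3.** *The function $c_{\mathbf i}=\gamma_{\mathbf i}(\varepsilon_{\mathbf i}W_{\mathbf i})$ equals a constant $c$.*

**Proof.** Let $\mathbf j=\mathbf i\pm\mathbf k$. By (3.1) and (3.3),
$$\gamma_{\mathbf i}(\varepsilon_{\mathbf i}\varepsilon_{\mathbf j})=-c_{\mathbf i},\qquad\gamma_{\mathbf j}(\varepsilon_{\mathbf i}\varepsilon_{\mathbf j})=-c_{\mathbf j}.\tag{3.4}$$
Hence $\gamma_\Lambda c_{\mathbf i}=\gamma_\Lambda c_{\mathbf j}$ whenever $\Lambda$ contains $\mathbf i$ and $\mathbf j$. Take $\Lambda=\{-\mathbf k,\mathbf 0,\mathbf k\}$ and use this twice. We find $\gamma_\Lambda f\equiv0$ for
$$f=\varepsilon_{\mathbf k}W_{\mathbf k}-\varepsilon_{-\mathbf k}W_{-\mathbf k}.$$
By Assumption 1, Lemma 3.2 applies with $\mathbf p=\mathbf l$. The sites $\mathbf k$ and $-\mathbf k$ are not neighbors, so its conclusion is $c_{\mathbf k}\equiv c_{-\mathbf k}$.

By translation, $c_{\mathbf 0}\equiv c_{2j\mathbf k}$ for every integer $j$. For large $j$ these two functions depend on disjoint sets of coordinates. They are therefore constant. □

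**Lemma 3.4.** *For all $n\ge0$, we have $\gamma_{\mathbf i}(\varepsilon_{\mathbf i}W_{\mathbf i}^n)=nc\,\gamma_{\mathbf i}(W_{\mathbf i}^{n-1})$, where the right side is zero for $n=0$.*

**Proof.** The cases $n=0$ and $n=1$ are (3.1) and Lemma 3.3. Assume the identity for some $n\ge1$. Take $\mathbf i=-\mathbf k$, $\mathbf j=\mathbf 0$ and $\Lambda=\{\mathbf i,\mathbf j\}$. By (3.4),
$$\gamma_{\mathbf j}(\varepsilon_{\mathbf i}\varepsilon_{\mathbf j}W_{\mathbf i}^n)=-cW_{\mathbf i}^n .$$
By (3.3) and the induction hypothesis,
$$\gamma_{\mathbf i}(\varepsilon_{\mathbf i}\varepsilon_{\mathbf j}W_{\mathbf i}^n)=nc\,\gamma_{\mathbf i}\{(\varepsilon_{\mathbf j}+W_{\mathbf i})W_{\mathbf i}^{n-1}\}-\gamma_{\mathbf i}(\varepsilon_{\mathbf i}W_{\mathbf i}^{n+1}).$$
Apply $\gamma_\Lambda$ to both equations. Since $\gamma_{\mathbf j}(\varepsilon_{\mathbf j}W_{\mathbf i}^{n-1})=0$, comparison gives
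$$\gamma_\Lambda\{\varepsilon_{\mathbf i}W_{\mathbf i}^{n+1}-(n+1)cW_{\mathbf i}^n\}\equiv0 .$$
By (3.2), Lemma 3.2 applies with $\mathbf p=\mathbf k$. It allows us to replace $\gamma_\Lambda$ by $\gamma_{\mathbf i}$, which is the identity for $n+1$. □

## 4 Proof of Theorem 2.1 and Corollary 2.1

**Proof of Theorem 2.1.** (i) Let $g=\pm g_{\mathbf k}$, with the sign that makes $g$ increasing. Lemma 3.4 remains true for $W_{\mathbf i}=g(z_{\mathbf i})$ if $c$ is multiplied by the same sign. Fix $x$ and put $\rho=r(x)$. Let $\pi$ be the conditional law of $g(X_{\mathbf 0})$, and let $\tilde\varphi=\varphi\circ g^{-1}$ on the open interval $g(\mathbb R)$.

Multiply the identity of Lemma 3.4 by $\zeta^n/n!$ and sum over $n$. By Assumption 5, for $|\zeta|<\delta$,
$$\int\{\tilde\varphi(w)-\rho\}e^{\zeta w}\pi(dw)=c\,\zeta\int e^{\zeta w}\pi(dw).$$
Both sides are analytic in the strip $|\operatorname{Re}\zeta|<\delta$, so the equality holds on the imaginary axis. By uniqueness of Fourier transforms, we obtain Stein's equation (see Stein (1986)):
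$$c\,\pi'=-(\tilde\varphi-\rho)\,\pi\quad\text{as distributions on }\mathbb R.\tag{4.1}$$

If $c=0$, then $\varphi\equiv\rho$, because $\lambda$ has full support. This would hold for every $x$, whereas $r$ is not constant. So $c\ne0$.

The right side of (4.1) is a finite signed measure, so $\pi$ has a density $q$. The right side is then an integrable function, so $q$ is absolutely continuous on all of $\mathbb R$, with $q$ and $q'$ integrable. Since $q=0$ outside $g(\mathbb R)$, it tends to zero at both ends of this interval, whether they are finite or not. Inside the interval, (4.1) gives
$$q(g(y))\propto\exp\{[\rho\,g(y)-\Phi(y)]/c\}.$$
This proves (2.3) and (2.4).

It remains to prove (2.2), for which we use the compatibility argument of Brook (1964). Fix $\mathbf t\in T$. Let $h(y,u)$ be the value of $\sum_{B\ni\mathbf 0,\mathbf t}H_B$ when $z_{\mathbf 0}=y$, $z_{\mathbf t}=u$ and all other coordinates vanish. Consider the conditional laws of $X_{\mathbf 0}$ for $z_{\mathbf t}=u$ and for $z_{\mathbf t}=0$. Compute their density ratio first from (2.1) and then from (2.3). By continuity,
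$$h(y,u)-h(y,0)-h(0,u)+h(0,0)=g(y)g_{\mathbf t}(u)/c .$$
The same computation at the site $\mathbf t$ shows that the left side equals $g(u)g_{-\mathbf t}(y)/c$. Taking $y=1$, we get $g_{\mathbf t}=a_{\mathbf t}g$. Finally $a_{\mathbf t}=a_{-\mathbf t}$, because $g_{\mathbf t}=g_{-\mathbf t}$.

(ii) Under (2.3), the density $q$ of $g(X_{\mathbf 0})$ satisfies $cq'=-\{\tilde\varphi-r(x)\}q$ on $g(\mathbb R)$. By (2.4) it vanishes at both ends. Integration gives $\int\tilde\varphi q=r(x)$. □

**Proof of Corollary 2.1.** (i) If $\varphi$ is bounded, then so is $r$, hence $g$, and hence $\Phi$. This contradicts (2.4).

(ii) The function supplied by Theorem 2.1 is a positive multiple of the given $g$. Here $\Phi(y)=\int_0^yu\,dg(u)\ge0$ and $g$ is bounded, so (2.4) implies (2.5).

Conversely, assume (2.5) and take any $c>0$. Put
$$\lambda(dy)=e^{\{bg(y)-\Phi(y)\}/c}dg(y),\qquad H_{\{\mathbf i,\mathbf i+\mathbf t\}}(z)=a_{\mathbf t}\,g(z_{\mathbf i})g(z_{\mathbf i+\mathbf t})/c,$$
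and $H_B=0$ for the other cliques. Since $\int|y|e^{-\Phi(y)/c}dg(y)=2c$, we have $\int(1+|y|)\,d\lambda<\infty$. A bounded translation invariant interaction of finite range, with a finite reference measure on $\mathbb R$, admits a stationary Gibbs field (Georgii (1988), Theorem 4.23 and Section 5.2). This field satisfies Assumptions 2, 3 and 5, together with (2.3) and (2.4). Theorem 2.1(ii) completes the proof. □

## 5 An additional lemma and proof of Theorem 2.2

We need a standard maximal inequality.

**Lemma 5.1.** *If $Y_1,\dots,Y_m$ are independent, then*
$$E\sup_y\Big|\sum_i\big[h_i(Y_i)1\{Y_i>y\}-Eh_i(Y_i)1\{Y_i>y\}\big]\Big|^2\le16\sum_iEh_i(Y_i)^2 .$$

**Proof.** Symmetrization by independent random signs costs a factor 4. Given the $Y_i$, the symmetrized sums are partial sums of independent centered terms, taken in decreasing order of $Y_i$. Doob's inequality costs another factor 4. □

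**Proof of Theorem 2.2.** We first check that there are enough usable sites. Put $Z_{\mathbf i}=(1,(g(X_{\mathbf i+\mathbf t})/c)_{\mathbf t\in T})$, as a column vector. By the mean ergodic theorem,
$$\frac{1}{\operatorname{Card}(L\cap I_{\mathbf n})}\sum_{\mathbf i\in A}Z_{\mathbf i}Z_{\mathbf i}^\top\to\Gamma=E\big[Z_{\mathbf 0}Z_{\mathbf 0}^\top1\{X_{(\mathbf 0)}\in D\}\mid\mathcal I\big]\tag{5.1}$$
in probability, where $\mathcal I$ is the $\sigma$-field of $L$-invariant events. Up to null sets these are tail events (Georgii (1988), Proposition 14.9). So we may first apply $\gamma_T$ inside the conditional expectation. This gives a positive definite matrix at every configuration, because (2.1) has full support. Thus $\Gamma$ is almost surely positive definite. In particular $\hat{\mathbf n}/m=O_P(1)$.

Next, condition on the field outside $L\cap I_{\mathbf n}$, and write $E_*$ for the conditional expectation. The set $A$ is then fixed. The variables $X_{\mathbf i}$, $\mathbf i\in A$, are independent with laws (2.3), and $\rho_{\mathbf i}=r(X_{(\mathbf i)})$ lies in the compact interval $r(D)$. The errors $\varepsilon_{\mathbf i}=\varphi(X_{\mathbf i})-\rho_{\mathbf i}$ are centered, and $E_*\varepsilon_{\mathbf i}^2\le C$.

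Let $q_{\mathbf i}$ be the conditional density of $g(X_{\mathbf i})$. Integrating (4.1), we find
$$E_*\big[\varepsilon_{\mathbf i}1\{X_{\mathbf i}>y\}\big]=c\,q_{\mathbf i}(g(y)).$$
In particular $q_{\mathbf i}\le C$. Let $\bar\sigma(y)$ be the average of these quantities over $A$, and put $\bar F=E_*\hat F$. Since $d\bar F(y)=m^{-1}\sum q_{\mathbf i}(g(y))\,dg(y)$, we have the exact identity
$$\frac{g(y)}c=\int_0^y\frac{d\bar F}{\bar\sigma}.\tag{5.2}$$

The normalizing constant in (2.3) is a finite convex function of $\rho$, so it is bounded on $r(D)$. Hence $q_{\mathbf i}\ge1/C$ on $g([-M,M])$, and $|q_{\mathbf i}'|\le C$ there by (4.1). It follows that, on $[-M,M]$, both $|1/\bar\sigma|$ and the total variation of $1/\bar\sigma$ are at most $C$.

We now compare $\hat\sigma$ with $\bar\sigma$. The argument is of the kind used for undersmoothed series estimators (Donald and Newey (1994)). Let $\Pi$ be the orthogonal projection of $\mathbb R^A$ that defines the first least squares fit. Its rank is at most $\ell J$. Let $\chi_y=(1\{X_{\mathbf i}>y\})_{\mathbf i\in A}$ and $\bar\chi_y=E_*\chi_y$. Then
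$$m\hat\sigma(y)=\langle\varepsilon,\chi_y\rangle+\langle\rho-\Pi\rho,\chi_y\rangle-\langle\varepsilon,\Pi\bar\chi_y\rangle-\langle\Pi\varepsilon,\Pi(\chi_y-\bar\chi_y)\rangle .$$
We bound the four terms uniformly in $|y|\le M$.

For the first, Lemma 5.1 gives $E_*\sup_y|\langle\varepsilon,\chi_y\rangle-m\bar\sigma(y)|\le C\sqrt m$.

For the second, the Lipschitz condition and (2.2) give $\|\rho-\Pi\rho\|\le C\sqrt m/J$. So this term is at most $Cm/J$ in absolute value.

For the third, write
$$\bar\chi_y=\bar\chi_{-M}-\int_{-M}^y\big(q_{\mathbf i}(g(u))\big)_{\mathbf i\in A}\,dg(u).$$
Every conditionally fixed vector $\xi$ with entries bounded by $C$ satisfies $E_*|\langle\varepsilon,\Pi\xi\rangle|\le C\sqrt m$. Hence the supremum of the third term has conditional mean at most $C\sqrt m$.

For the fourth, we have $E_*\|\Pi\varepsilon\|^2\le CJ$. Applying Lemma 5.1 to each vector of an orthonormal basis of the range of $\Pi$, we also get
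$$E_*\sup_y\|\Pi(\chi_y-\bar\chi_y)\|^2\le16\ell J.$$
By the Cauchy–Schwarz inequality, the supremum of the fourth term has conditional mean at most $CJ$.

Since $J=\lceil\sqrt m\,\rceil$, these bounds and one more use of Lemma 5.1 yield
$$E_*\sup_{|y|\le M}\big\{|\hat\sigma(y)-\bar\sigma(y)|+|\hat F(y)-\bar F(y)|\big\}\le Cm^{-1/2}.$$
By (5.2),
$$\hat g(y)-\frac{g(y)}c=\int_0^y\Big(\frac1{\hat\sigma}-\frac1{\bar\sigma}\Big)d\hat F+\int_0^y\frac{d(\hat F-\bar F)}{\bar\sigma}.$$
Integrating the last term by parts, we conclude that
$$\sup_{|y|\le M}|\hat g(y)-g(y)/c|=O_P(m^{-1/2}).\tag{5.3}$$

Finally, $\varphi(X_{\mathbf i})=\beta^\top Z_{\mathbf i}+\varepsilon_{\mathbf i}$ with $\beta=(b,(ca_{\mathbf t})_{\mathbf t\in T})$. Let $\hat Z_{\mathbf i}$ be $Z_{\mathbf i}$ with $\hat g$ in place of $g/c$. The coefficients $\hat\beta$ of the second fit satisfy
$$\hat\beta-\beta=\Big(\sum_{\mathbf i\in A}\hat Z_{\mathbf i}\hat Z_{\mathbf i}^\top\Big)^{-1}\sum_{\mathbf i\in A}\hat Z_{\mathbf i}\{\varepsilon_{\mathbf i}+\beta^\top(Z_{\mathbf i}-\hat Z_{\mathbf i})\}.$$
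By (5.1) and (5.3), the inverse matrix exists with probability tending to one and is $O_P(1/m)$. The last sum is $O_P(\sqrt m)$, by (5.3) and because $\sum Z_{\mathbf i}\varepsilon_{\mathbf i}=O_P(\sqrt m)$ and $\sum|\varepsilon_{\mathbf i}|=O_P(m)$. Thus $\hat\beta-\beta=O_P(m^{-1/2})$. Together with (5.3) and $\hat{\mathbf n}/m=O_P(1)$, this proves the theorem. □

## 6 Proof of Theorem 2.3

Without symmetry, Lemma 3.1 fails, and we can use kernels of finite rank. The reference measure then needs to satisfy only finitely many of the identities of Lemma 3.4.

**Lemma 6.1.** *There is a finite measure $\lambda$, with a positive continuous density and all moments, such that for every polynomial $Q$ of degree at most $\ell$,*
$$\int f_Q\,d\lambda=0,\qquad\text{where }f_Q(y)=y\,Q(g(y))-Q'(g(y)).\tag{6.1}$$

**Proof.** Suppose that $f_Q\ge0$ everywhere. Letting $y\to\pm\infty$ shows that $Q(g(+\infty))\ge0\ge Q(g(-\infty))$. Put $h=e^{-\Phi}Q(g)$, where $\Phi(y)=\int_0^yu\,dg(u)\ge0$. Then $h(+\infty)\ge0\ge h(-\infty)$, while $h'=-e^{-\Phi}g'f_Q\le0$. Hence $h\equiv0$ and $Q=0$. Applying this also to $-Q$, we see that $f_Q$ takes both signs whenever $Q\ne0$.

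The smooth convex function $Q\mapsto\int e^{f_Q(y)-y^2}dy$ therefore tends to infinity along every ray. So it has a minimizer $Q_*$. Its gradient vanishes there, which is (6.1) for $\lambda(dy)=e^{f_{Q_*}(y)-y^2}dy$. □

**Proof of Theorem 2.3.** By analyticity, the functions $g^j$ and $yg^j$, $0\le j\le\ell$, are linearly independent on every interval. We can therefore choose smooth functions $e_{\mathbf t}$, $\mathbf t\in T$, with pairwise disjoint compact supports, such that
$$\int e_{\mathbf t}\,Q(g)\,d\lambda=0,\qquad\int y\,e_{\mathbf t}\,Q(g)\,d\lambda=\int Q(g)\,d\lambda\tag{6.2}$$
for all $Q$ of degree at most $\ell$.

Let $s=(s_{\mathbf i})$ be any family of signs. For the bond between $\mathbf i$ and $\mathbf j=\mathbf i+\mathbf t$, write $e=e_{s_{\mathbf i}\mathbf t}$ and $\tilde e=e_{-s_{\mathbf j}\mathbf t}$. Define the pair interaction by
$$\exp H_{\{\mathbf i,\mathbf j\}}=\{1+a_{\mathbf t}g(z_{\mathbf i})\tilde e(z_{\mathbf j})\}\{1+a_{\mathbf t}e(z_{\mathbf i})g(z_{\mathbf j})\}-a_{\mathbf t}e(z_{\mathbf i})\tilde e(z_{\mathbf j}).$$
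The right side is unchanged when $\mathbf i$ and $\mathbf j$ exchange roles. It is uniformly close to 1 when the $a_{\mathbf t}$ are small.

We compute the conditional mean at $\mathbf 0$; all other sites are treated alike. Put
$$\xi_{\mathbf t}=e_{-s_{\mathbf t}\mathbf t}(z_{\mathbf t}),\qquad Q(w)=\prod_{\mathbf t}(1+a_{\mathbf t}\xi_{\mathbf t}w),$$
and let $Q_{\mathbf t}$ be the same product without the factor indexed by $\mathbf t$. Because the supports of the $e_{\mathbf t}$ are disjoint, the product of the $\ell$ bond factors at $z_{\mathbf 0}=y$ equals
$$K(y)=Q(g(y))+\sum_{\mathbf t}e_{s_{\mathbf 0}\mathbf t}(y)\big\{a_{\mathbf t}g(z_{\mathbf t})Q(g(y))-a_{\mathbf t}\xi_{\mathbf t}Q_{\mathbf t}(g(y))\big\}.$$
Now $\sum a_{\mathbf t}\xi_{\mathbf t}Q_{\mathbf t}=Q'$. So (6.2) gives $\int K\,d\lambda=\int Q(g)\,d\lambda$ and
$$\int yK\,d\lambda=\int f_Q\,d\lambda+\sum_{\mathbf t}a_{\mathbf t}g(z_{\mathbf t})\int Q(g)\,d\lambda .$$
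By (6.1), every Gibbs field of this interaction satisfies (2.6), whatever the signs. Its one-site laws have bounded densities with respect to $\lambda$, so all moments are finite.

For small $a_{\mathbf t}$, Dobrushin's coefficient between neighbors is at most $1/(2\ell)$, uniformly in $s$. There is then a unique Gibbs field $P^s$. Moreover, if the one-site conditional laws are altered only on a set $S'$, the probability of an event determined by $X_S$ changes by at most (2.7). These facts are Dobrushin's uniqueness and comparison theorems (Georgii (1988), Theorems 8.7 and 8.20). Conditioning on $X_{S'}$ is such an alteration, so $P^s$ satisfies the mixing bound (2.7).

For (i), take all $s_{\mathbf i}=1$. The interaction is translation invariant, and $P^s$ is stationary by uniqueness.

For (ii), take the $s_{\mathbf i}$ independent and uniform on $\{-1,1\}$, and average $P^s$ over $s$. The resulting field is stationary and satisfies (2.6). The reflection $\mathbf i\mapsto-\mathbf i$ maps $P^s$ to $P^{s'}$, where $s'_{\mathbf i}=-s_{-\mathbf i}$. So the average is invariant under the reflection.

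It remains to check (2.7) for this field. Let $G$ and $G'$ be events determined by $X_S$ and $X_{S'}$. Assume that $\operatorname{Card}S\le\operatorname{Card}S'$, put $d=\operatorname{dist}(S,S')$, and let $S^+$ be the set of sites within distance $d/2$ of $S$. In $P^s(G)$, replace the signs outside $S^+$ by 1. In $P^s(G')$, replace the signs in $S^+$ by 1. The two resulting random variables are independent. By the comparison theorem, each differs from the original by at most $C\operatorname{Card}(S)\,d^Ne^{-\theta d/2}$. This bounds the covariance of $P^s(G)$ and $P^s(G')$. Adding the mixing bound for fixed $s$ gives (2.7) with a smaller $\theta$. □

## REFERENCES

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. J. Roy. Statist. Soc. B 36, 192–236.

Brook, D. (1964). On the distinction between the conditional probability and the joint probability approaches in the specification of nearest-neighbour systems. Biometrika 51, 481–483.

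Bryc, W. (2001). Stationary random fields with linear regressions. Ann. Probab. 29, 504–519.

Carbon, M., Francq, C. and Tran, L. T. (2007). Kernel regression estimation for random fields. J. Statist. Plann. Inference 137, 778–798.

Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. Ann. Statist. 7, 269–281.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. J. Multivariate Anal. 50, 30–40.

Fröhlich, J., Israel, R., Lieb, E. H. and Simon, B. (1978). Phase transitions and reflection positivity. I. Comm. Math. Phys. 62, 1–34.

Gao, J., Lu, Z. and Tjøstheim, D. (2006). Estimation in semiparametric spatial regression. Ann. Statist. 34, 1395–1435.

Georgii, H.-O. (1988). Gibbs Measures and Phase Transitions. Berlin: de Gruyter.

Hammersley, J. M. (1967). Harnesses. Proc. Fifth Berkeley Symp. Math. Statist. Probab. 3, 89–117.

Horowitz, J. L. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. Econometrica 64, 103–137.

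Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1965). On a characterization of the normal law based on a property of the sample average. Sankhyā A 27, 405–406.

Lu, Z., Lundervold, A., Tjøstheim, D. and Yao, Q. (2007). Exploring spatial nonlinearity using additive approximation. Bernoulli 13, 447–472.

Stein, C. (1986). Approximate Computation of Expectations. Hayward: Institute of Mathematical Statistics.

Stone, C. J. (1985). Additive regression and other nonparametric models. Ann. Statist. 13, 689–705.
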